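\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cT}{\mathcal T}
\newcommand{\HH}{\mathbf H}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\bD}{\bar\Delta}
\newcommand{\ot}{^{\otimes2}}
\allowdisplaybreaks

\title[A bridge QBIC of SEM]{A bridge QBIC of SEM for jump-diffusion processes with jumps of infinite variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

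\begin{document}
\begin{abstract}
Kusano and Uchida proved that a quasi-Bayesian information criterion (QBIC) selects the optimal structural equation model (SEM) for a jump-diffusion process when the jumps have finite activity and the correct candidates are identifiable and nested. We remove these three conditions. Their criterion can fail under jumps of infinite variation, so we replace its quasi-likelihood by one built from Brownian bridges. With the same penalty, the new criterion is consistent as soon as the part of the jumps that is incompatible with the optimal model has finite variation. Factors and errors with free variances may jump with any activity. Under a slightly stronger condition, it compares regular models as the BIC of the unobserved Brownian part does, up to $o_p(1)$. When the incompatible jumps have activity $r\in(1,2)$, we find, up to logarithms, the loss of sensitivity that consistency forces on every selection rule. For $r=2$ no rule is consistent.
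\end{abstract}
\maketitle

\section{Introduction}
This paper concerns the choice among structural equation models (SEMs) for a process whose jumps may have infinite variation. We begin with the data-generating process. On a filtered probability space $(\Omega,\F,(\F_t)_{t\ge0},\PP)$ satisfying the usual conditions, the $p$-dimensional observable process $X=(X_1^\top,X_2^\top)^\top$ is linked to latent processes by
\begin{align*}
X_{1,t}=\Lambda_1\xi_t+\delta_t,\qquad X_{2,t}=\Lambda_2\eta_t+\varepsilon_t,\qquad \eta_t=\mathbf B\eta_t+\Gamma\xi_t+\zeta_t,
\end{align*}
where the loading matrices are constant and $\Psi=\mathbb I-\mathbf B$ is invertible. Stacking $\xi,\delta,\varepsilon,\zeta$ into a $d$-dimensional process $U$, we get
\begin{align*}
X_t=AU_t,\qquad A=\begin{pmatrix}\Lambda_1&\mathbb I&0&0\\ \Lambda_2\Psi^{-1}\Gamma&0&\mathbb I&\Lambda_2\Psi^{-1}\end{pmatrix}.
\end{align*}
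The process $U$ is a c\`adl\`ag adapted solution, with non-random initial value, of
\begin{align}\label{sde}
dU_t=a(U_t)dt+\sigma dW_t+\int_{E_0}c(U_{t-},z)\tilde\mu(dt,dz)+\int_{E_1}c(U_{t-},z)\mu(dt,dz).
\end{align}
Here $W$ is an $(\F_t)$-Wiener process, $\mu$ is an $(\F_t)$-Poisson random measure with $\sigma$-finite intensity $dt\,\nu(dz)$ on a Polish mark space $E$, partitioned into $E_0$ and $E_1$, and $\tilde\mu$ is the compensated measure. None of $a,c,\nu$ is known. The volatility matrix $\Sigma_0=A\sigma\sigma^\top A^\top$ is assumed positive definite. The data are $X_{t_i}$ for $t_i=ih_n$, $0\le i\le n$, with $T=nh_n$ fixed.

There are finitely many candidate models. Model $m$ collects its unknown loadings and latent volatilities in a parameter $\theta$, which ranges over a bounded open set $\Theta_m\subset\R^{q_m}$. It implies a volatility matrix $\Sigma_m(\theta)$, continuous and positive definite on $\bar\Theta_m$. Put $\cS_m=\Sigma_m(\bar\Theta_m)$, and call Model $m$ \emph{correct} if $\Sigma_0\in\cS_m$. The \emph{optimal model} $m^*$ is the correct model with the fewest parameters; we assume that it exists and is unique. A selection rule is \emph{consistent} if it returns $m^*$ with probability tending to one.

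Quasi-Bayesian information criteria (QBIC) for stochastic processes were developed by Eguchi and Masuda \cite{EM18}, and adapted to SEM for diffusions by Kusano and Uchida \cite{KUdiff}. Using the threshold method of Shimizu and Yoshida \cite{SY} and Mancini \cite{Man09}, Kusano and Uchida went on to treat jumps \cite{KUjump,KUaic,KU}. In \cite{KU} they expand the marginal quasi-likelihood and prove consistency of the resulting QBIC. They assume that the jumps have finite activity, that the parameters are identifiable, and that $m^*$ is nested in the other correct models. The robust criteria of Eguchi and Masuda \cite{EM26} for volatility regression also assume finite activity and nesting. For independent observations, Nguyen and Hirose \cite{NH} dispense with identifiability in factor analysis by arguing in the space of covariance matrices, and we take the same point of view.

The serious restriction is the one on the jumps. A penalty of order $\log n$ tolerates errors only of about $n^{-1/2}$, and Jacod and Rei{\ss} \cite{JR} showed that volatility cannot be estimated at that rate over classes of infinite-variation jumps. Bias corrections such as those of \cite{JT,BFH} need stable-like small jumps. Model selection, however, does not require an accurate estimate of $\Sigma_0$. It requires an estimate close to the set $\cS_{m^*}$. If the small jumps of a latent process merely inflated its estimated variance, they would do no harm. A related observation for a single off-diagonal entry is due to Mancini \cite{Man17} and Papagiannouli \cite{Pap}; the latter estimates the covariance of a bivariate L\'evy process at a rate that depends only on the co-jumps. A similar preservation of mixing structure is used in source separation \cite{Yer}.

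Ordinary thresholding does not have this property, because it correlates the Brownian part with the retained jumps. We therefore threshold the \emph{sum} of a short block of increments and use only the \emph{deviations} of the increments from their block mean. For a L\'evy process an exact identity (Lemma \ref{bridge}) shows that this creates no such correlation. The results are as follows.
\begin{itemize}
\item The expansion of the marginal quasi-likelihood holds, with an $o_p(1)$ remainder, for jumps of any activity (Theorem \ref{expansion}).
\item The bridge criterion is consistent if the jumps that are incompatible with Model $m^*$ have finite variation. Neither identifiability nor nesting is needed (Theorem \ref{consistency}). There is no asymptotic loss relative to observing the Brownian part itself, under the conditions of Theorem \ref{oracle}.
\item We extend the consistency of the original QBIC to a range of infinite-activity jumps, and show by examples that the exponents in this range are sharp (Theorem \ref{original}).
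\item If the incompatible jumps have activity $r>1$, then no consistent rule can detect all departures from a model of order $n^{-3(2-r)/(8-2r)}$. For $r<2$ a data-driven penalty attains this order up to a logarithmic factor (Theorem \ref{optimal}).
\end{itemize}

Section \ref{notation} lists the assumptions and Section \ref{main} states the theorems. Section \ref{examples} gives two examples. All proofs are in Section \ref{proofs}.

\section{Notation and Assumptions}\label{notation}
We write $|\cdot|$ for the Euclidean and Frobenius norms, $\dist$ for the associated distance, and $x\ot=xx^\top$. For a process $Y$, let $\Delta_iY=Y_{t_i}-Y_{t_{i-1}}$ and $\Delta Y_s=Y_s-Y_{s-}$. The Brownian part of $X$ is $G=A\sigma W$.

A \emph{cone} is a non-empty closed set $\K\subset\R^p$ that is stable under multiplication by real numbers. We say that Model $m$ \emph{absorbs} $\K$ if
\begin{align}\label{absorb}
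\Sigma_0+\sum_l x_l\ot\in\cS_m
\end{align}
for all countable families $(x_l)$ in $\K$ with $\sum_l|x_l|^2$ below some positive constant. Every correct model absorbs $\{0\}$. For $r\in(0,2]$ set $g_r(0)=0$ and
\begin{align*}
g_r(x)=|x|^{r-1}\dist(x,\K)\qquad(x\ne0).
\end{align*}
Thus $g_r(x)$ is $|x|^r$ times the sine of the angle between $x$ and $\K$. We use the following conditions.
\begin{enumerate}
\item[\textbf{[A]}] $\nu(E_1)<\infty$ and $a$ is locally Lipschitz. For each $R>0$ there is a measurable $\kappa_R:E\to[0,\infty)$ with $\int_{E_0}\kappa_R^2d\nu<\infty$ such that, for $|y|,|y'|\le R$ and $z\in E$,
\begin{align*}
|c(y,z)|\le\kappa_R(z),\qquad |c(y,z)-c(y',z)|\le\kappa_R(z)|y-y'|.
\end{align*}
\item[\textbf{[J$_r$]}] Model $m^*$ absorbs a cone $\K$ for which $y\mapsto\int_{E_0}g_r(Ac(y,z))\nu(dz)$ is locally bounded.
\item[\textbf{[C]}] The equation $\Sigma_m(\theta)=\Sigma_0$ has exactly one solution $\theta_{m,0}$ in $\bar\Theta_m$. It lies in $\Theta_m$, the map $\Sigma_m$ is $C^2$ near it, and $\partial_\theta\Sigma_m(\theta_{m,0})$ is injective.
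\item[\textbf{[P]}] The prior density $\pi_m$ is bounded, and it is continuous and positive at $\theta_{m,0}$.
\end{enumerate}

\begin{remark}\label{compare}
The setting of \cite{KU} is the case $E_0=\emptyset$. There, condition [A1] of \cite{KU} implies [A], and [J$_r$] holds for every $r$ with $\K=\{0\}$. Conditions [A2]--[A4] of \cite{KU} are not needed. Our [C] and [P] follow from its [C1] and [B], and are not used for consistency.
\end{remark}

\begin{remark}\label{sem}
Suppose that Model $m^*$ gives the true loadings and latent volatilities at a point of $\Theta_{m^*}$ and that, as is usual in SEM, the $d$ latent variances are free parameters. Let $A_l$ be the $l$-th column of $A$. Adding $tA_l\ot$ to $\Sigma_0$ amounts to raising the $l$-th variance by $t$, so the model absorbs $\K=\bigcup_l\R A_l$. If no two latent coordinates jump together, then [J$_r$] holds for all $r$, whatever their activity. More generally, [J$_1$] holds if the second largest modulus among the coordinates of $c(y,z)$ has a $\nu$-integral over $E_0$ that is locally bounded in $y$. At the other extreme, [J$_2$] always follows from [A].
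\end{remark}

\section{Main results}\label{main}
Every quasi-log-likelihood in this paper has the form
\begin{align}\label{form}
\HH_m(\theta)=-\frac N2\Bigl\{\tr\bigl(\Sigma_m(\theta)^{-1}S\bigr)+\log\det\Sigma_m(\theta)\Bigr\}
\end{align}
for some statistics $(N,S)$, with $\HH_m=0$ if $N=0$. Maxima are taken over $\bar\Theta_m$. The function $\HH_{m,n}$ of \cite{KU} corresponds to
\begin{align*}
N_n=\sum_{i=1}^n\mathbf 1_{\{|\Delta_iX|\le Dh_n^\rho\}},\qquad
S_n=\frac1{N_nh_n}\sum_{i=1}^n(\Delta_iX)\ot\mathbf 1_{\{|\Delta_iX|\le Dh_n^\rho\}},
\end{align*}
and $\mathbf{QBIC}_n(m)=-2\max\HH_{m,n}+q_m\log n$. We allow any $D>0$ and $\rho\in(0,1/2)$, whereas \cite{KU} takes $\rho\in[1/3,1/2)$.

To define the bridge version, choose integers $k_n\ge2$ and thresholds $u_n>0$ such that, with $\tau_n=k_nh_n$,
\begin{align}\label{tuning}
k_n\to\infty,\qquad \tau_n/u_n^2\to0,\qquad u_n^2/(h_n\log n)\to0.
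\end{align}
One choice is $k_n=2+\lfloor(\log n)^{1/2}\rfloor$ and $u_n=Dh_n^{1/2}(\log n)^{1/3}$; no knowledge of the jumps enters. For $1\le j\le\lfloor n/k_n\rfloor$ let $s_j=j\tau_n$ (with $s_0=0$), $I_j=(s_{j-1},s_j]$ and $\bD_jY=Y_{s_j}-Y_{s_{j-1}}$. With $\varphi(x)=\min\{1,(2-x)_+\}$, set
\begin{align*}
w_j=\varphi\bigl(|\bD_jX|/u_n\bigr),\qquad Q_j=\sum_{i:\,t_i\in I_j}\bigl(\Delta_iX-k_n^{-1}\bD_jX\bigr)\ot.
\end{align*}
The bridge quasi-log-likelihood is
\begin{align*}
\HH^B_{m,n}(\theta)=-\sum_jw_j\Bigl\{\frac1{2h_n}\tr\bigl(\Sigma_m(\theta)^{-1}Q_j\bigr)+\frac{k_n-1}2\log\det\Sigma_m(\theta)\Bigr\}.
\end{align*}
Up to a constant, the expression in braces is minus the Gaussian log-density of the observations inside $I_j$ given the two endpoints. The weight depends on the endpoints only. This is \eqref{form} with $N_n^B=(k_n-1)\sum_jw_j$ and $S_n^B=(N_n^Bh_n)^{-1}\sum_jw_jQ_j$.

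Under [C], let $\mathcal I_m$ be the matrix with entries $\frac12\tr(\Sigma_0^{-1}\partial_{\theta^{(i)}}\Sigma_m\,\Sigma_0^{-1}\partial_{\theta^{(j)}}\Sigma_m)$ at $\theta_{m,0}$.

\begin{theorem}\label{expansion}
Assume [A], [C] and [P], and let $\HH_m$ be either $\HH_{m,n}$ or $\HH^B_{m,n}$. Then
\begin{align*}
\log\int_{\Theta_m}e^{\HH_m(\theta)}\pi_m(\theta)d\theta=\max\HH_m-\frac{q_m}2\log\frac n{2\pi}+\log\pi_m(\theta_{m,0})-\frac12\log\det\mathcal I_m+o_p(1).
\end{align*}
\end{theorem}

This contains Theorem 1 of \cite{KU}, and it leads to the criterion
\begin{align*}
\mathbf{BQBIC}_n(m)=-2\max\HH^B_{m,n}+q_m\log n.
\end{align*}
Our main theorem is its consistency.

\begin{theorem}\label{consistency}
Under [A] and [J$_1$],
\begin{align*}
\PP\Bigl(\mathbf{BQBIC}_n(m^*)<\mathbf{BQBIC}_n(m)\ \text{for all }m\ne m^*\Bigr)\longrightarrow1.
\end{align*}
\end{theorem}

We next compare the criterion with an oracle who observes $G$. The oracle's exact log-likelihood $\HH^\circ_{m,n}$ is, up to a constant, \eqref{form} with $N=n$ and $S=S_n^\circ=T^{-1}\sum_i(\Delta_iG)\ot$. Let $\mathbf{BIC}^\circ_n(m)=-2\max\HH^\circ_{m,n}+q_m\log n$, and let $\hat\theta^B_{m,n}$ and $\hat\theta^\circ_{m,n}$ be maximizers of $\HH^B_{m,n}$ and $\HH^\circ_{m,n}$.

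\begin{theorem}\label{oracle}
Assume [A] and [J$_r$] for some $r<1$. Suppose that Models $m$ and $m^*$ satisfy [C] and absorb the cone $\K$ of [J$_r$].
\begin{enumerate}
\item[(i)] $\mathbf{BQBIC}_n(m)-\mathbf{BQBIC}_n(m^*)=\mathbf{BIC}^\circ_n(m)-\mathbf{BIC}^\circ_n(m^*)+o_p(1)$.
\item[(ii)] If $m\ne m^*$ and $\cS_{m^*}\subset\cS_m$, then $2(\max\HH^B_{m,n}-\max\HH^B_{m^*,n})$ converges in distribution to $\chi^2_{q_m-q_{m^*}}$.
\item[(iii)] Suppose that a coordinate of $\theta$ keeps its value at $\theta_{m,0}$ whenever $\Sigma_m(\theta)$ is of the form \eqref{absorb} with $\sum_l|x_l|^2$ small. Then this coordinate of $\sqrt n(\hat\theta^B_{m,n}-\hat\theta^\circ_{m,n})$ is $o_p(1)$.
\end{enumerate}
\end{theorem}

In the situation of Remark \ref{sem}, part (iii) applies to all loadings. The next theorem shows how far the original criterion can be taken, and why it has to be modified.

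\begin{theorem}\label{original}
Let $D>0$, $\rho\in(0,1/2)$ and $r\in(0,2]$.
\begin{enumerate}
\item[(i)] Assume [A] and [J$_r$], and that $y\mapsto\int_{E_0}|c(y,z)|\nu(dz)$ is locally bounded. If $\rho(2-r)\ge1/2$, then QBIC is consistent.
\item[(ii)] If $\rho(2-r)<1/2$, there is an example satisfying the other hypotheses of (i) in which QBIC selects $m^*$ with probability tending to $0$.
\item[(iii)] For every $\beta\in(1,2)$ there is an example satisfying [A], [J$_r$] for all $r$, and $\sum_{s\le T}|\Delta X_s|^\beta<\infty$, in which this probability tends to $0$ along a subsequence. If $\rho\beta>1/2$, it tends to $0$ along the whole sequence when the jumps of this example are replaced by truncated $\beta$-stable ones.
\end{enumerate}
\end{theorem}

By Remark \ref{compare}, part (i) with $r=1/2$ covers the setting of Theorems 2 and 4 of \cite{KU}. In the examples of (iii), BQBIC is consistent.

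Finally, we ask whether any rule can go beyond [J$_1$]. Consider two candidates with $q_1<q_2$ and $\Sigma_0\in\cS_1$. Let $v\in\R^p$ and $c_0,\bar t>0$ be such that
\begin{align}\label{pair}
\Sigma(t):=\Sigma_0+tv\ot\in\cS_2,\qquad\dist(\Sigma(t),\cS_1)\ge c_0t\qquad(0\le t\le\bar t).
\end{align}
Let $\mathcal N_r$ be the set of symmetric measures $F$ on $[-1,1]\setminus\{0\}$ with $\int|x|^rF(dx)<\infty$. Write $\PP_{t,F}$ for the law of $X=\Sigma(t)^{1/2}W+vL$, where $W$ is $p$-dimensional and $L$ is an independent symmetric pure-jump L\'evy process with L\'evy measure $F$. For $F\in\mathcal N_r$, conditions [A] and [J$_r$] hold with $\K=\{0\}$. The optimal model is Model 1 if $t=0$ and Model 2 if $t>0$. For $r\in(1,2]$ put
\begin{align*}
\alpha=\frac{3(2-r)}{8-2r}\in[0,1/2).
\end{align*}
For the upper bound we use a data-driven penalty. Let $Y_{l,e}=h_n^{-1/2}\sum_{i=1}^e(-1)^i\Delta_{8(l-1)+i}X$ and
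\begin{align*}
\cT_n=\frac8n\sum_{l=1}^{\lfloor n/8\rfloor}\Bigl\{e^{-2|Y_{l,2}|^2}-e^{-|Y_{l,8}|^2/2}\Bigr\},\qquad
\hat P_n=\begin{cases}n^{1-2\alpha}(\log n)^3&\text{if }\cT_n\le n^{-1/2}\log n,\\ n/\log n&\text{otherwise.}\end{cases}
\end{align*}
The idea of comparing symmetrized increments at two frequencies is borrowed from \cite{JT}.

\begin{theorem}\label{optimal}
Let $r\in(1,2]$. In (i) and (iii) assume \eqref{pair}.
\begin{enumerate}
\item[(i)] Let $\hat m_n$ be any rule such that $\PP_{0,F}(\hat m_n=1)\to1$ for each $F\in\mathcal N_r$. For every $\epsilon>0$ there are a finite measure $F_0\in\mathcal N_r$ and $c_1\in(0,\bar t]$ with
\begin{align*}
\liminf_{n\to\infty}\PP_{c_1n^{-\alpha},F_0}(\hat m_n=1)\ge1-\epsilon.
\end{align*}
In particular, taking $r=2$, no rule is consistent under [A] alone.
\item[(ii)] If $r<2$, the criterion $-2\max\HH^B_{m,n}+q_m\hat P_n$ is consistent under [A] and [J$_r$], for any finite family of candidates.
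\item[(iii)] Let $F\in\mathcal N_r$ be finite and $t(n)\le\bar t$. Under $\PP_{t(n),F}$, Model 2 is selected with probability tending to one by the criterion in (ii) if $t(n)\ge n^{-\alpha}(\log n)^2$, and by BQBIC if $t(n)\sqrt{n/\log n}\to\infty$.
\end{enumerate}
\end{theorem}

Thus the exponent $\alpha$ is exact. Moreover, no rule as sensitive as BQBIC is consistent under [J$_r$] for any $r>1$, so the index $1$ in Theorem \ref{consistency} cannot be raised.

\section{Examples}\label{examples}
The examples are analytical. We do not study the finite-sample choice of $k_n$ and $u_n$.

\subsection{The design of Kusano and Uchida}
In Section 4 of \cite{KU} there are $15$ observable coordinates and $18$ independent latent Ornstein--Uhlenbeck coordinates, each with compound Poisson jumps. The optimal Model 1 has $14$ free loadings and $18$ free variances. Model 2 has one redundant loading, and Model 3 is misspecified. Models 1 and 2 are shown there to be identifiable.

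Replace the $18$ compound Poisson processes by arbitrary independent pure-jump L\'evy processes. They may be asymmetric, have no moments and have Blumenthal--Getoor index $2$. Condition [A] holds with $E_1$ the jumps of modulus above one, and Remark \ref{sem} gives [J$_r$] for all $r$. Hence BQBIC selects Model 1 with probability tending to one. The bridge likelihood ratio statistic of Model 2 against Model 1 is asymptotically $\chi_1^2$, and the $14$ estimated loadings have the same limit law as if there were no jumps.

\subsection{A unit regression coefficient}\label{bivariate}
Let $p=2$, and let $W^{(1)},W^{(2)},L$ be independent, with $L$ as in Section \ref{main}. Consider the two true models
\begin{align}
X_1&=W^{(1)}+L,& X_2&=W^{(1)}+W^{(2)},\label{exa}\\
X_1&=W^{(1)},& X_2&=W^{(1)}+W^{(2)}+L.\label{exb}
\end{align}
In both, $\xi=W^{(1)}$ and $\eta=\xi+\zeta$. The jumps belong to $\delta$ in \eqref{exa} and to $\zeta$ in \eqref{exb}. Model 2 is
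\begin{align*}
\Sigma_2(\theta)=\begin{pmatrix}\theta^{(1)}&\theta^{(1)}\theta^{(3)}\\ \theta^{(1)}\theta^{(3)}&\theta^{(1)}(\theta^{(3)})^2+\theta^{(2)}\end{pmatrix},\qquad\theta\in(1/2,2)^3,
\end{align*}
and Model 1 fixes the regression coefficient $\theta^{(3)}$ at $1$. The models are nested and satisfy [C], and $m^*=1$. The set $\cS_2$ is a neighborhood of $\Sigma_0$, and
\begin{align}\label{exdist}
\dist(S,\cS_1)\ge|S_{11}-S_{12}|/2.
\end{align}
Hence \eqref{pair} holds with $v=(1,0)^\top$. Model 1 absorbs $\R(0,1)^\top$, so \eqref{exb} satisfies [J$_r$] for all $r$ and all $F\in\mathcal N_2$. These are the examples behind Theorem \ref{original} (ii) and (iii).

\section{Proofs}\label{proofs}
We drop the index $n$ from $h,k,\tau,u$. The letters $C$ and $c'$ denote positive constants that may change from line to line, and $C_\epsilon$ may also depend on $\epsilon$. We use two standard consequences of Lenglart's inequality \cite{Len}. First, $\E|M_t|\le3\E\langle M\rangle_t^{1/2}$ for a real locally square-integrable martingale with $M_0=0$. Second, for non-negative $Z_j$ adapted to a filtration $(\mathcal G_j)$,
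\begin{align}\label{lenglart}
\PP\Bigl(\sum_jZ_j>x,\ \sum_j\E[Z_j|\mathcal G_{j-1}]\le y\Bigr)\le y/x.
\end{align}

We start with the usual localization; see \cite{JP}. In \eqref{sde}, compose $a$ and $c$ with the projection onto the ball of radius $R$, and delete the marks in $E_1\cap\{\kappa_R>R'\}$. The new equation has globally Lipschitz coefficients. By pathwise uniqueness, its solution equals $U$ on $[0,T]$ with probability arbitrarily close to one if $R$, and then $R'$, is large. After compensating the remaining marks in $E_1$, we may therefore assume that
\begin{align*}
X_t=X_0+\int_0^tb(U_s)ds+G_t+\int_0^t\!\!\int_E\gamma(U_{s-},z)\tilde\mu(ds,dz),
\end{align*}
where $b$ is bounded and Lipschitz, and for some $\kappa\in L^2(\nu)$,
\begin{align*}
|\gamma(y,z)|\le\kappa(z),\qquad|\gamma(y,z)-\gamma(y',z)|\le\kappa(z)|y-y'|.
\end{align*}
Under [J$_r$] we then have $\sup_y\int_Eg_r(\gamma(y,z))\nu(dz)<\infty$. For every bounded stopping time $\varsigma$ and $t\le T$,
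\begin{align}\label{moment}
\E\Bigl[\sup_{s\le t}|U_{\varsigma+s}-U_\varsigma|^2\Big|\F_\varsigma\Bigr]\le Ct,
\end{align}
and the same holds for $X$. Set $\omega(\epsilon)^2=\int(\kappa\wedge\epsilon)^2d\nu$, which tends to $0$ with $\epsilon$. By \eqref{moment}, $\E(1-w_j)\le C\tau/u^2$ and $\PP(|\Delta_iX|>Dh^\rho)\le Ch^{1-2\rho}$. Hence
\begin{align}\label{Nn}
N_n^B/n\pto1,\qquad N_n/n\pto1.
\end{align}

For positive definite matrices let
\begin{align*}
\cD(S,\Sigma)=\tr(\Sigma^{-1}S)-\log\det(\Sigma^{-1}S)-p,\qquad\cD_m(S)=\min_{\Sigma\in\cS_m}\cD(S,\Sigma).
\end{align*}
The quantity $\cD(S,\Sigma)$ is the sum of $\lambda-1-\log\lambda$ over the eigenvalues $\lambda$ of $\Sigma^{-1/2}S\Sigma^{-1/2}$. On compact sets of positive definite matrices it is therefore comparable to $|S-\Sigma|^2$, and
\begin{align}\label{quad}
\cD(S,\Sigma)=\tfrac12\bigl|\Sigma^{-1/2}(S-\Sigma)\Sigma^{-1/2}\bigr|^2+O(|S-\Sigma|^3).
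\end{align}
For $S$ in such a set, \eqref{form} gives
\begin{align}\label{profile}
-2\max\HH_m=N\{\cD_m(S)+\log\det S+p\},\qquad c'\dist(S,\cS_m)^2\le\cD_m(S)\le C\dist(S,\cS_m)^2.
\end{align}

\begin{lemma}\label{select}
Suppose that $N/n\pto1$ and $S\pto\Sigma_0$. Let $P_n>0$ be random, with $P_n/n\pto0$ and $n\dist(S,\cS_{m^*})^2/P_n\pto0$. Then $m^*$ is the unique minimizer of $-2\max\HH_m+q_mP_n$ with probability tending to one.
\end{lemma}
\begin{proof}
By \eqref{profile}, the criterion at $m$ minus the criterion at $m^*$ equals
\begin{align*}
N\cD_m(S)+\{q_m-q_{m^*}+o_p(1)\}P_n.
\end{align*}
If $m\ne m^*$ is correct, then $q_m-q_{m^*}\ge1$ and $\cD_m\ge0$. If $m$ is not correct, then $\dist(\Sigma_0,\cS_m)>0$ by compactness, so the first term is of order $n$ and dominates.
\end{proof}

For semimartingales $Y,Z$ on $[s_{j-1},s_j]$ define the bilinear form
\begin{align*}
R_j(Y,Z)=\sum_{i:\,t_i\in I_j}\bigl(\Delta_iY-k^{-1}\bD_jY\bigr)\bigl(\Delta_iZ-k^{-1}\bD_jZ\bigr)^\top-(1-k^{-1})\bD_j[Y,Z^\top],
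\end{align*}
and put $R_j(Y)=R_j(Y,Y)$. The form vanishes if one argument is an affine function of time. It can be rewritten as
\begin{align}\label{Rcells}
R_j(Y,Z)=\sum_{i:\,t_i\in I_j}\bigl\{\Delta_iY\Delta_iZ^\top-\Delta_i[Y,Z^\top]\bigr\}-k^{-1}\bigl\{\bD_jY\bD_jZ^\top-\bD_j[Y,Z^\top]\bigr\}.
\end{align}
For $t\in(t_{i-1},t_i]\subset I_j$ let $\hat Y_t=Y_{t-}-Y_{t_{i-1}}-k^{-1}(Y_{t-}-Y_{s_{j-1}})$. Integration by parts yields
\begin{align}\label{Rint}
R_j(Y,Z)=\int_{I_j}\hat Y_t\,dZ_t^\top+\int_{I_j}dY_t\,\hat Z_t^\top.
\end{align}
If $Y,Z$ are martingales with $d\tr\langle Y\rangle\le v_Ydt$ and $d\tr\langle Z\rangle\le v_Zdt$ for constants $v_Y,v_Z$, it follows that
\begin{align}\label{RL2}
\E|\hat Z_t|^2\le4v_Zh,\qquad\E|R_j(Y,Z)|^2\le Cv_Yv_Z\tau h.
\end{align}

The next identity reflects the exchangeability of the increments of a L\'evy bridge; compare Kallenberg \cite{Kal}. We give a direct proof.

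\begin{lemma}\label{bridge}
If $Z$ is a square-integrable L\'evy process of any dimension, then $\E[R_1(Z)\,|\,Z_\tau]=0$.
\end{lemma}
\begin{proof}
Write $\E e^{\mathrm iy^\top Z_t}=e^{t\vartheta(y)}$, and let $\Sigma_Z$ and $F_Z$ be the Gaussian covariance and the L\'evy measure. Differentiation in $y$ and Mecke's formula give, respectively,
\begin{align*}
\E\bigl[Z_t\ot e^{\mathrm iy^\top Z_t}\bigr]&=-\bigl\{t\partial^2\vartheta+t^2(\partial\vartheta)\ot\bigr\}e^{t\vartheta},\\
\E\bigl[[Z,Z^\top]_te^{\mathrm iy^\top Z_t}\bigr]&=t\Bigl\{\Sigma_Z+\int x\ot e^{\mathrm iy^\top x}F_Z(dx)\Bigr\}e^{t\vartheta}=-t\,\partial^2\vartheta\,e^{t\vartheta}.
\end{align*}
By \eqref{Rcells} and the independence of the increments,
\begin{align*}
\E\bigl[R_1(Z)e^{\mathrm iy^\top Z_\tau}\bigr]=-(kh^2-k^{-1}\tau^2)(\partial\vartheta)\ot e^{\tau\vartheta}=0
\end{align*}
for every $y$. Uniqueness of Fourier transforms gives the claim.
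\end{proof}

To use Lemma \ref{bridge} we freeze the coefficients on each block. For fixed $j$ and $t\in[s_{j-1},s_j]$, let
\begin{align*}
M_t^0=G_t-G_{s_{j-1}}+\int_{s_{j-1}}^t\!\int_E\gamma(U_{s_{j-1}},z)\tilde\mu(ds,dz),\qquad X_t^0=(t-s_{j-1})b(U_{s_{j-1}})+M_t^0,
\end{align*}
and $w_j^0=\varphi(|\bD_jX^0|/u)$. Given $\F_{s_{j-1}}$, both are square-integrable L\'evy processes started at time $s_{j-1}$.

\begin{lemma}\label{freeze}
Under [A], $\sum_j\E|w_jR_j(X)-w_j^0R_j(M^0)|=o(\sqrt h)$.
\end{lemma}
\begin{proof}
On the block write $X-X_{s_{j-1}}=X^0+Y+B$, where
\begin{align*}
Y_t=\int_{s_{j-1}}^t\!\int_E\{\gamma(U_{s-},z)-\gamma(U_{s_{j-1}},z)\}\tilde\mu(ds,dz),\qquad B_t=\int_{s_{j-1}}^t\{b(U_s)-b(U_{s_{j-1}})\}ds.
\end{align*}
Let $M=M^0+Y$ and $U^*=\sup_{t\in I_j}|U_t-U_{s_{j-1}}|$, so that $\E(U^*)^2\le C\tau$.

\emph{The weight.} We have $|w_j-w_j^0|\le|\bD_jY+\bD_jB|/u$, and the right side has $L^2$ norm at most $C\tau/u$. By \eqref{RL2},
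\begin{align*}
\E|(w_j-w_j^0)R_j(M^0)|\le C\tau\sqrt h\,\sqrt\tau/u.
\end{align*}

\emph{The drift.} Note that $R_j(X)=R_j(M+B)$. Summing over the block, $\E\sum_i|\Delta_iM|^2\le C\tau$ and $\E\sum_i|\Delta_iB|^2\le Ch\tau^2$. Centering does not increase a sum of squares, so the Cauchy--Schwarz inequality gives $\E|R_j(X)-R_j(M)|\le C\tau^{3/2}\sqrt h$.

\emph{The jump coefficient.} Since $R_j(M)-R_j(M^0)=R_j(Y,M)+R_j(Y,M^0)^\top$, it remains to bound $R_j(Y,Z)$ for $Z\in\{M,M^0\}$. We use \eqref{Rint}. Split $Y=Y'+Y''$ according to whether $\kappa(z)\le\epsilon$ or $\kappa(z)>\epsilon$. Then $d\tr\langle Y'\rangle\le\omega(\epsilon)^2(U^*)^2dt$, so $\E|\hat Y'_t|^2\le C\omega(\epsilon)^2\tau h$. Therefore
\begin{align*}
\E\Bigl|\int_{I_j}\hat Y'dZ^\top\Bigr|&\le C\omega(\epsilon)\tau\sqrt h,\\
\E\Bigl|\int_{I_j}dY'\hat Z^\top\Bigr|&\le C\omega(\epsilon)\E\Bigl[U^*\Bigl(\int_{I_j}|\hat Z_t|^2dt\Bigr)^{1/2}\Bigr]\le C\omega(\epsilon)\tau\sqrt h.
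\end{align*}
Since $\int_{\{\kappa>\epsilon\}}\kappa\,d\nu<\infty$, the process $Y''$ has finite variation, and the compensator of its variation is at most $C_\epsilon U^*dt$. Its total variation $K$ over $I_j$ thus satisfies $\E K\le C_\epsilon\tau^{3/2}$. Also $\int_{I_j}|\hat Y''_t|^2dt\le4hK^2$. Hence
\begin{align*}
\E\Bigl|\int_{I_j}\hat Y''dZ^\top\Bigr|&\le C\sqrt h\,\E K\le C_\epsilon\tau^{3/2}\sqrt h,\\
\E\Bigl|\int_{I_j}dY''\hat Z^\top\Bigr|&\le C_\epsilon\int_{I_j}\E\bigl[U^*|\hat Z_t|\bigr]dt\le C_\epsilon\tau^{3/2}\sqrt h.
\end{align*}

There are at most $T/\tau$ blocks, so the sum in the lemma is at most $\sqrt h\{C\sqrt\tau/u+C\omega(\epsilon)+C_\epsilon\sqrt\tau\}$. Let $n\to\infty$ and then $\epsilon\to0$.
\end{proof}

The contribution of the retained jumps is
\begin{align}\label{Vn}
V_n=\Bigl(\tau\sum_jw_j\Bigr)^{-1}\sum_jw_j\sum_{s\in I_j}(\Delta X_s)\ot.
\end{align}
The central step is that the jumps affect $S_n^B$ through this term alone.

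\begin{proposition}\label{key}
Under [A], $S_n^B=S_n^\circ+V_n+o_p(n^{-1/2})$.
\end{proposition}
\begin{proof}
Since $\bD_j[X,X^\top]=\tau\Sigma_0+\sum_{s\in I_j}(\Delta X_s)\ot$, we have exactly
\begin{align*}
S_n^B=\Sigma_0+V_n+(N_n^Bh)^{-1}\sum_jw_jR_j(X).
\end{align*}
In view of \eqref{Nn}, Lemma \ref{freeze} and $S_n^\circ-\Sigma_0=O_p(\sqrt h)$, it suffices to show that
\begin{align}\label{goal}
\sum_jw_j^0R_j(M^0)=T(S_n^\circ-\Sigma_0)+o_p(\sqrt h).
\end{align}
On block $j$, split the jump martingale in $M^0$ into $J'+J''$ according to whether $|\gamma(U_{s_{j-1}},z)|\le\epsilon$ or not. The jump intensity of $J''$ is at most $\nu(\kappa>\epsilon)<\infty$, and $d\tr\langle J'\rangle\le\omega(\epsilon)^2dt$.

Let $4u\le\epsilon$. Suppose that $J''$ jumps in $I_j$ and $w_j^0>0$. Then either $J''$ jumps at least twice, or it jumps once and the rest of $\bD_jX^0$ has norm at least $\epsilon/2$. This rest is conditionally independent of the jumps of $J''$, so both events have probability at most $C_\epsilon\tau^2$. If $J''$ does not jump in $I_j$, it is affine there. Consequently, outside an event of probability at most $C_\epsilon\tau$,
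\begin{align*}
\sum_jw_j^0R_j(M^0)=\sum_jR_j(G)-\sum_j(1-w_j^0)R_j(G)+\sum_jw_j^0\{R_j(G+J')-R_j(G)\}.
\end{align*}

Apply Lemma \ref{bridge}, given $\F_{s_{j-1}}$, to the $3p$-dimensional process $(G-G_{s_{j-1}},J',J'')$. The weight $w_j^0$ is a function of its endpoint and of $U_{s_{j-1}}$. Hence the last two sums are sums of martingale differences. By \eqref{RL2}, the last one has second moment at most $C\omega(\epsilon)^2h$. The entries of $R_j(G)$ are Gaussian polynomials of degree two, so $\E|R_j(G)|^4\le C(\tau h)^2$. Together with $\E(1-w_j^0)^4\le C\tau/u^2$, this shows that the middle sum has second moment at most $Ch\sqrt\tau/u=o(h)$.

Finally, by \eqref{Rcells}, $\sum_jR_j(G)$ differs from $T(S_n^\circ-\Sigma_0)$ by $k^{-1}\sum_j\{(\bD_jG)\ot-\tau\Sigma_0\}$ and by fewer than $k$ terms $(\Delta_iG)\ot-h\Sigma_0$. These two errors have second moments $O(h/k)$ and $O(\tau h)$. Letting $n\to\infty$ and then $\epsilon\to0$ proves \eqref{goal}.
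\end{proof}

By the \emph{truncated case} we mean $k=1$, $\tau=h$, $u=Dh^\rho$ and $w_i=\mathbf 1_{\{|\Delta_iX|\le u\}}$. Formula \eqref{Vn} defines $V_n$ in that case too.

\begin{lemma}\label{defect}
Assume [A] and [J$_r$]. In both the bridge case and the truncated case there is a random matrix $\Sigma_n^*=\Sigma_0+\sum_lx_l\ot$, with $x_l\in\K$ and $\sum_l|x_l|^2\pto0$, such that
\begin{align*}
|\Sigma_0+V_n-\Sigma_n^*|\le\frac{3\mathcal E_n}{\tau\sum_jw_j},\qquad
\mathcal E_n:=\sum_jw_j\sum_{s\in I_j}|\Delta X_s|\dist(\Delta X_s,\K)=O_p(u^{2-r}).
\end{align*}
\end{lemma}
\begin{proof}
By \eqref{Nn}, $\tau\sum_jw_j\pto T$. The increment over the block containing a given jump converges to that jump, so the weight of this block is eventually zero. Since $\sum_{s\le T}|\Delta X_s|^2<\infty$, dominated convergence gives $V_n\pto0$.

Let $\Pi x$ be a Borel choice of a point of $\K$ nearest to $x$. Then $|\Pi x|\le2|x|$ and $|x\ot-(\Pi x)\ot|\le3|x|\dist(x,\K)$. Define $\Sigma_n^*-\Sigma_0$ by replacing $\Delta X_s$ with $\Pi\Delta X_s$ in \eqref{Vn}. As $\K$ is a cone, $\Sigma_n^*$ has the required form, with $\sum_l|x_l|^2\le4\tr V_n$.

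It remains to bound $\mathcal E_n$. For $s\in I_j$ let $L_s^-=|X_{s-}-X_{s_{j-1}}|$ and $L_s^+=|X_{s_j}-X_s|$. If $w_j>0$, then
\begin{align}\label{retained}
|\Delta X_s|\le2u+L_s^-+L_s^+.
\end{align}
The jump times can be enumerated by stopping times $\varsigma$, and $\E[(L_\varsigma^+)^2|\F_\varsigma]\le C\tau$ by \eqref{moment}. The process $L^-$ is predictable. Write $|x|\dist(x,\K)=g_r(x)|x|^{2-r}$. Conditioning at the jump times and then compensating, we obtain
\begin{align*}
\E\mathcal E_n\le C\,\E\sum_j\sum_{s\in I_j}g_r(\Delta X_s)\bigl\{u^{2-r}+(L_s^-)^{2-r}\bigr\}\le C\sum_j\int_{I_j}\E\bigl[u^{2-r}+(L_t^-)^{2-r}\bigr]dt\le Cu^{2-r},
\end{align*}
because $\tau\le u^2$ for large $n$.
\end{proof}

\begin{proposition}\label{trunc}
Under [A], $S_n\pto\Sigma_0$. If also $\sup_y\int_E|\gamma(y,z)|\nu(dz)<\infty$, then $S_n=\Sigma_0+V_n+O_p(n^{-1/2})$, with $V_n$ as in the truncated case.
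\end{proposition}
\begin{proof}
The first claim is classical \cite{Man09,JP}; we recall the argument. Let $Y=X-X_0-G$. With probability tending to one, $\max_i|\Delta_iG|\le u/2$, and then $w_i=1$ implies $|\Delta_iY|\le2u$. Splitting the marks at $\kappa=\epsilon$ gives
\begin{align*}
\E\bigl[|\Delta_iY|^2\wedge4u^2\bigr]\le C\omega(\epsilon)^2h+C_\epsilon h(h+u^2).
\end{align*}
Thus $\sum_iw_i|\Delta_iY|^2\pto0$. Also $\E\sum_i(1-w_i)|\Delta_iG|^2\le C\sqrt h/u\to0$. The Cauchy--Schwarz inequality and \eqref{Nn} give $S_n-S_n^\circ\pto0$.

Under the additional condition, the variation process $K$ of $Y$ has compensator at most $Cdt$. Integration by parts gives
\begin{align*}
\Bigl|(\Delta_iX)\ot-(\Delta_iG)\ot-\sum_{t_{i-1}<s\le t_i}(\Delta X_s)\ot\Bigr|\le2|\Delta_iG|\Delta_iK+2\int_{t_{i-1}}^{t_i}(K_{t-}-K_{t_{i-1}})dK_t.
\end{align*}
The last term has mean $O(h^2)$. The preceding one has mean $O(h^{3/2})$: split $\Delta_iG$ at each jump time into its past and future parts, as in the proof of Lemma \ref{defect}. Therefore
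\begin{align*}
N_nh(S_n-\Sigma_0-V_n)=\sum_iw_i\{(\Delta_iG)\ot-h\Sigma_0\}+O_p(\sqrt h).
\end{align*}
Without the weights, the sum is $O_p(\sqrt h)$. If $\max_i|\Delta_iG|\le u/2$, at most $2K_T/u$ weights vanish. The corresponding terms contribute $O_p(u^{-1}h\log n)=o_p(\sqrt h)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{expansion}}]
We have $N/n\pto1$ and $S\pto\Sigma_0$ in both cases, by \eqref{Nn}, Propositions \ref{key} and \ref{trunc}, and Lemma \ref{defect} with $r=2$ and $\K=\{0\}$, whose proof gives $V_n\pto0$. Passing to almost surely convergent subsequences, we may treat $(N,S)$ as deterministic. What follows is Laplace's method.

The function $n^{-1}\HH_m$ converges to $-\frac12\cD(\Sigma_0,\Sigma_m(\cdot))$ plus a constant, uniformly on $\bar\Theta_m$ and in $C^2$ near $\theta_{m,0}$. By [C], the limit has its unique maximum at $\theta_{m,0}$, with negative definite Hessian $-\mathcal I_m$. So a maximizer $\hat\theta$ tends to $\theta_{m,0}$ and is eventually a critical point. For large $n$,
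\begin{align*}
\HH_m(\theta)-\HH_m(\hat\theta)\le-c'n|\theta-\hat\theta|^2\qquad(\theta\in\Theta_m).
\end{align*}
Near $\theta_{m,0}$ this follows from Taylor's formula, and elsewhere from uniform convergence and the boundedness of $\Theta_m$. Substitute $\theta=\hat\theta+n^{-1/2}y$. By [P] and dominated convergence,
\begin{align*}
n^{q_m/2}\int_{\Theta_m}e^{\HH_m(\theta)-\HH_m(\hat\theta)}\pi_m(\theta)d\theta\longrightarrow\pi_m(\theta_{m,0})\int_{\R^{q_m}}e^{-y^\top\mathcal I_my/2}dy.
\end{align*}
Take logarithms.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{consistency}}]
Under [A] and [J$_r$], Proposition \ref{key} and Lemma \ref{defect} give
\begin{align}\label{master}
S_n^B-\Sigma_n^*=S_n^\circ-\Sigma_0+o_p(n^{-1/2})+O_p(\mathcal E_n),\qquad\mathcal E_n=O_p(u^{2-r}).
\end{align}
Since Model $m^*$ absorbs $\K$, we have $\PP(\Sigma_n^*\in\cS_{m^*})\to1$. For $r=1$, \eqref{tuning} yields
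\begin{align*}
n\dist(S_n^B,\cS_{m^*})^2=O_p(1+nu^2)=o_p(\log n).
\end{align*}
Lemma \ref{select} with $P_n=\log n$ concludes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{oracle}}]
Consider first deterministic $\theta_n\in\bar\Theta_m$ with $\Sigma_m(\theta_n)\to\Sigma_0$, and symmetric matrices $\Xi_n\to\Xi$. Let $S=\Sigma_m(\theta_n)+n^{-1/2}\Xi_n$, and let $\hat\theta$ minimize $\cD(S,\Sigma_m(\cdot))$. Then $|\Sigma_m(\hat\theta)-\Sigma_m(\theta_n)|=O(n^{-1/2})$. By [C], both $\theta_n$ and $\hat\theta$ tend to $\theta_{m,0}$, near which $\Sigma_m$ is bi-Lipschitz. So $\sqrt n(\hat\theta-\theta_n)$ is bounded. By \eqref{quad}, uniformly for bounded $y$,
\begin{align*}
n\cD\bigl(S,\Sigma_m(\theta_n+n^{-1/2}y)\bigr)\longrightarrow\bigl\|\Xi-\partial_\theta\Sigma_m(\theta_{m,0})[y]\bigr\|^2,\qquad\|\Xi\|^2:=\tfrac12\bigl|\Sigma_0^{-1/2}\Xi\Sigma_0^{-1/2}\bigr|^2.
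\end{align*}
Let $y_m(\Xi)$ be the unique minimizer of the limit and $f_m(\Xi)$ its minimum. Both are continuous in $\Xi$, and
\begin{align}\label{local}
n\cD_m(S)-f_m(\Xi_n)\to0,\qquad\sqrt n(\hat\theta-\theta_n)-y_m(\Xi_n)\to0.
\end{align}
By extracting subsequences, \eqref{local} holds for every bounded sequence $\Xi_n$. It therefore holds in probability when $\Sigma_m(\theta_n)\pto\Sigma_0$ and $\Xi_n=O_p(1)$.

Apply this to $S=S_n^B$ with $\Sigma_m(\theta_n)=\Sigma_n^*$, and to $S=S_n^\circ$ with $\theta_n=\theta_{m,0}$. Since $r<1$, we have $u^{2-r}=o(n^{-1/2})$. By \eqref{master}, the two matrices $\Xi_n$ differ by $o_p(1)$. Hence $N_n^B\cD_m(S_n^B)=n\cD_m(S_n^\circ)+o_p(1)$, and likewise for $m^*$. With \eqref{profile} this gives (i). The second part of \eqref{local} gives (iii).

For (ii), note that $f_m(\Xi)$ is the squared $\|\cdot\|$-distance from $\Xi$ to the range of $\partial_\theta\Sigma_m(\theta_{m,0})$, a space of dimension $q_m$. The inclusion $\cS_{m^*}\subset\cS_m$ gives $f_m\le f_{m^*}$, so the two ranges are nested. The limit law of $\sqrt n(S_n^\circ-\Sigma_0)$ is standard Gaussian for $\|\cdot\|$. Under it, $f_{m^*}-f_m$ has the $\chi^2_{q_m-q_{m^*}}$ distribution.
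\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{original}}]
We are in the truncated case, so $u=Dh^\rho$.

(i) Proposition \ref{trunc} and Lemma \ref{defect} give $\dist(S_n,\cS_{m^*})=O_p(n^{-1/2}+u^{2-r})=O_p(n^{-1/2})$. Apply Lemma \ref{select}.

For (ii) and (iii) we use the candidates of Section \ref{bivariate}. There $\cD_2(S_n)=0$ with probability tending to one. By \eqref{profile} and \eqref{exdist}, QBIC selects Model 2 with probability tending to one as soon as
\begin{align}\label{fail}
\sqrt{n/\log n}\,\bigl|(S_n)_{11}-(S_n)_{12}\bigr|\pto\infty.
\end{align}
Let $F_\beta(dx)=|x|^{-1-\beta}\mathbf 1_{\{0<|x|\le1\}}dx$ be the truncated stable L\'evy measure.

(ii) Choose $0<\beta<\min\{r,1\}$ with $\rho(2-\beta)<1/2$, and take \eqref{exa} with $F=F_\beta$ and $\K=\{0\}$. By Proposition \ref{trunc}, $(S_n)_{11}-(S_n)_{12}=(V_n)_{11}+O_p(n^{-1/2})$. Count the sampling intervals that contain exactly one jump of modulus in $(u/4,u/2]$ and on which the rest of the increment has norm at most $u/2$. This count is binomial with mean of order $u^{-\beta}\to\infty$, and these intervals are retained. So $(V_n)_{11}\ge c'u^{2-\beta}$ with probability tending to one, which gives \eqref{fail}.

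(iii) Take \eqref{exb}, and put $x_i=\Delta_iW^{(1)}$ and $z_i=\Delta_i(W^{(2)}+L)$. Then
\begin{align*}
N_nh\{(S_n)_{12}-(S_n)_{11}\}=\sum_ix_iz_iw_i.
\end{align*}
The terms are independent and identically distributed, and the sum has variance $O(h)$. For $|x|\le u$ let $\bar u=(u^2-x^2)^{1/2}$. Since $z_1$ is symmetric with a continuous law,
\begin{align*}
\E\bigl[xz_1\mathbf 1_{\{|x+z_1|\le\bar u\}}\bigr]=-|x|\,\E\bigl[z_1\mathbf 1_{\{|\bar u-|x||<z_1\le\bar u+|x|\}}\bigr]\le0.
\end{align*}
If $\sqrt h\le|x|\le2\sqrt h$, then $\bar u=u-o(\sqrt h)$, and for large $n$ the last interval contains $[u-\sqrt h/2,u+\sqrt h/2]$. Let $B_n=[u-\sqrt h/4,u+\sqrt h/4]$, and note that $hF(B_n)\le Ch/u^2\to0$. Consider the event that $L$ has exactly one jump in $B_n\cup(-B_n)$ on $(0,h]$, that this jump is positive, and that the rest of $z_1$ has modulus at most $\sqrt h/4$. The rest is an $N(0,h)$ variable plus an independent centered variable of variance $O(h)$. Hence the event has probability at least $c'hF(B_n)$, and
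\begin{align*}
\sum_ix_iz_iw_i\le-c'\sqrt h\,uF(B_n)+O_p(\sqrt h).
\end{align*}
So \eqref{fail} holds along any sequence on which $uF(B_n)$ grows at least like a power of $n$. For $F=F_\beta$ this quantity is of order $h^{1/2-\rho\beta}$, which proves the second claim. (The corresponding bias, of order $hu^{-\beta}$, is familiar for stable-like jumps; see \cite{Man17,BFH}.) For the first claim, fix $\beta'\in(1,\beta)$, and let $F$ put mass $u_n^{-\beta'}$ at each of $\pm u_n$ for all large $n$ of the form $2^l$. Then $F\in\mathcal N_\beta$, and $uF(B_n)\ge u^{1-\beta'}$ for these $n$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{optimal}}]
Let $\ell=n^{-3/(8-2r)}$, so that
\begin{align}\label{ell}
\ell^{2-r}=n^{-\alpha},\qquad h/\ell^2=Tn^{1/2-\alpha}.
\end{align}

(i) We combine a category argument with a Gaussian approximation of small jumps. For general approximations of this kind in total variation, see Carpentier, Duval and Mariucci \cite{CDM}.

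The space $\mathcal N_r$ is complete for the distance $\int|x|^r|F-F'|(dx)$, and the finite measures are dense in it. For fixed $n$, the map $F\mapsto\PP_{0,F}(\hat m_n=1)$ is continuous. Indeed, convergence in $\mathcal N_r$ implies weak convergence of $L_h$. After convolution with $N(0,h\Sigma_0)$, the densities of an increment converge pointwise, and hence in $L^1$. The closed sets
\begin{align*}
\bigl\{F:\PP_{0,F}(\hat m_n=1)\ge1-\epsilon/2\text{ for all }n\ge n_0\bigr\},\qquad n_0\ge1,
\end{align*}
cover $\mathcal N_r$. By Baire's theorem, one of them contains a ball centered at a finite measure $F_0$.

Let $t=c_1n^{-\alpha}$, and let $F^{(n)}$ put mass $t/(2\ell^2)$ at each of $\pm\ell$. Then $\int|x|^rF^{(n)}(dx)=c_1$, so $F_0+F^{(n)}$ lies in the ball if $c_1$ is small. It suffices to show that the laws of the data under $\PP_{0,F_0+F^{(n)}}$ and $\PP_{t,F_0}$ are at total variation distance at most $Cc_1+o(1)$. Adding the same independent noise does not increase this distance, so we may take $F_0=0$.

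Multiply an increment by $(h\Sigma_0)^{-1/2}$ and rotate $\Sigma_0^{-1/2}v$ onto the first axis. Under both laws the other coordinates are standard normal and independent of the first. Put $s=t|\Sigma_0^{-1/2}v|^2$ and $\varrho=\ell h^{-1/2}|\Sigma_0^{-1/2}v|$. By \eqref{ell}, $s\varrho^2=Cc_1n^{-1/2}$, and $1/\varrho$ grows like a power of $n$. We may assume that $s\le1/20$. Under $\PP_{t,0}$ the first coordinate has the $N(0,1+s)$ density $f_0$. Under $\PP_{0,F^{(n)}}$ it has a density $f$ with moment generating function
\begin{align*}
\exp\bigl\{(1+s)z^2/2+\Phi(z)\bigr\},\qquad\Phi(z)=s\varrho^{-2}\bigl\{\cosh(\varrho z)-1-\varrho^2z^2/2\bigr\}.
\end{align*}
On the strip $|\mathrm{Re}\,z|\le1/\varrho$, Taylor's formula gives $|\Phi(z)|\le\min\{s\varrho^2|z|^4,2s|z|^2\}$. Thus $|e^{\Phi(z)}-1|\le s\varrho^2|z|^4e^{2s|z|^2}$. For $|x|\le1/\varrho$, invert both transforms along the line $z=x/(1+s)+\mathrm iy$. This gives
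\begin{align*}
|f(x)-f_0(x)|\le Cf_0(x)\int_\R e^{-y^2/2}\bigl|e^{\Phi(z)}-1\bigr|dy\le Cs\varrho^2(1+x^4)e^{2sx^2}f_0(x).
\end{align*}
Both generating functions are bounded at $z=\pm1$, so both laws give mass $O(e^{-1/\varrho})$ to $\{|x|>1/\varrho\}$. Therefore
\begin{align*}
\int\bigl(\sqrt f-\sqrt{f_0}\bigr)^2dx\le\int_{|x|\le1/\varrho}\frac{(f-f_0)^2}{f_0}dx+Ce^{-1/\varrho}\le\frac{Cc_1^2+o(1)}n.
\end{align*}
The squared Hellinger distance is subadditive over products, and the Hellinger distance dominates total variation. This proves the bound. For $r=2$ we have $\alpha=0$, so the rule fails under the fixed law $\PP_{c_1,F_0}$.

(ii) We have $\hat P_n/n\to0$. By \eqref{master} and Lemma \ref{select}, it suffices to prove that $n\mathcal E_n^2/\hat P_n\pto0$. Where $\hat P_n=n/\log n$, this follows from $\mathcal E_n=O_p(u^{2-r})$. It remains to show that
\begin{align}\label{adapt}
\mathcal E_n\mathbf 1_{\{\cT_n\le n^{-1/2}\log n\}}=O_p(n^{-\alpha}\log n).
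\end{align}
Let $\psi(x)=\min\{|x|^4/h,h\}$ and $\lambda(y)=\int\psi(\gamma(y,z))\nu(dz)$. The function $\sqrt\psi$ is $2$-Lipschitz and $\psi(x)\le|x|^2$, so
\begin{align}\label{lambda}
\lambda(y)\le C,\qquad\lambda(y)\le2\lambda(y')+C|y-y'|^2.
\end{align}

We first bound $\lambda$ in terms of $\cT_n$. Freezing the coefficients at $y=U_{t_{8(l-1)}}$ changes $Y_{l,2}$ and $Y_{l,8}$ by $O(\sqrt h)$ in $L^2$. After freezing, their conditional characteristic functions are $e^{-\chi}$ and $e^{-4\chi}$, where
\begin{align*}
\chi(x)=x^\top\Sigma_0x+2h\int\bigl\{1-\cos(h^{-1/2}x^\top\gamma(y,z))\bigr\}\nu(dz)\le C|x|^2.
\end{align*}
Let $Z$ be a standard normal vector in $\R^p$, so that $e^{-|x|^2/2}=\E\cos(Z^\top x)$. The frozen $l$-th summand of $\cT_n$ then has conditional mean $\E[e^{-\chi(2Z)}-e^{-4\chi(Z)}]$. Since $4(1-\cos x)-(1-\cos2x)=2(1-\cos x)^2$, this mean is at least
\begin{align*}
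4h\int\E\Bigl[e^{-C|Z|^2}\bigl\{1-\cos(h^{-1/2}Z^\top\gamma(y,z))\bigr\}^2\Bigr]\nu(dz)\ge c'\lambda(y).
\end{align*}
For the last inequality, note that $x\mapsto\E[e^{-C|Z|^2}(1-\cos Z^\top x)^2]$ is radial, continuous and positive off the origin. It is of order $|x|^4$ at the origin and has a positive limit at infinity. The summands of $\cT_n$ are bounded Lipschitz functions of $(Y_{l,2},Y_{l,8})$, so freezing and conditional centering each cost $O_p(n^{-1/2})$. Using \eqref{lambda} and \eqref{moment} twice, we get
\begin{align}\label{riemann}
\tau\sum_j\lambda(U_{s_{j-1}})&\le2\int_0^T\lambda(U_t)dt+O_p(\tau)\notag\\
&\le32h\sum_l\lambda(U_{t_{8(l-1)}})+O_p(\tau)\le C\cT_n+O_p(n^{-1/2}).
\end{align}

We now bound $\mathcal E_n$ in terms of $\lambda$. The jumps with $|\Delta X_s|\le\ell$ contribute at most $\ell^{2-r}\sum_{s\le T}g_r(\Delta X_s)=O_p(n^{-\alpha})$. The others contribute at most $\sum_jZ_j$, where
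\begin{align*}
Z_j=w_j\sum_{s\in I_j}|\Delta X_s|^2\mathbf 1_{\{|\Delta X_s|>\ell\}}.
\end{align*}
Let $\phi(x)=(2|x|-\ell)_+$. By \eqref{retained},
\begin{align*}
Z_j\le\sum_{s\in I_j}\min\bigl\{\phi(\Delta X_s)^2,\,C\bigl(u^2+(L_s^-)^2+(L_s^+)^2\bigr)\bigr\}.
\end{align*}
Conditioning at the jump times and using the concavity of the minimum, we may drop $L^+$ at the price of a larger constant. Next we compensate and use
\begin{align*}
\phi(\gamma(U_t,z))^2\le2\phi(\gamma(U_{s_{j-1}},z))^2+8\kappa(z)^2|U_t-U_{s_{j-1}}|^2.
\end{align*}
Concavity, now given $\F_{s_{j-1}}$, lets us drop $L^-$ as well. Thus
\begin{align*}
\E[Z_j|\F_{s_{j-1}}]\le C\tau\int\min\bigl\{\phi(\gamma(U_{s_{j-1}},z))^2,u^2\bigr\}\nu(dz)+C\tau^2.
\end{align*}
For large $n$ we have $\min\{\phi(x)^2,u^2\}\le16(h/\ell^2)\psi(x)$. Indeed, $\phi(x)^2\le16|x|^4/\ell^2$ for all $x$, and $u^2\le h^2/\ell^2$ by \eqref{tuning} and \eqref{ell}. With \eqref{riemann}, this yields
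\begin{align*}
\sum_j\E[Z_j|\F_{s_{j-1}}]\le Cn^{1/2-\alpha}\cT_n+O_p(n^{-\alpha}).
\end{align*}
Inequality \eqref{lenglart} now gives \eqref{adapt}.

(iii) Without jumps, $2Y_{l,2}$ and $Y_{l,8}$ have the same law, so the summands of $\cT_n$ are independent, bounded and centered. A finite $F$ alters $O_p(1)$ of them. Hence $\cT_n=O_p(n^{-1/2})$, and $\hat P_n=n^{1-2\alpha}(\log n)^3$ with probability tending to one. The estimates in the proof of Proposition \ref{key}, and the bound on $\mathcal E_n$ with $\K=\{0\}$ and index $1/2$, are uniform in $t\le\bar t$. So $S_n^B=\Sigma(t(n))+O_p(n^{-1/2})$. By \eqref{pair} and \eqref{profile},
\begin{align*}
2\max\HH^B_{2,n}-2\max\HH^B_{1,n}\ge c'n\,t(n)^2-O_p(1).
\end{align*}
In both cases this exceeds the difference of the penalties with probability tending to one.
\end{proof}

\end{document}
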